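\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\Db}{\bar{D}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\CB}{\mathcal{C}_{\textnormal{BCH}}}
\newcommand{\Pb}{P_{\textnormal{b}}}
\DeclareMathOperator{\Q}{Q}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Filling Erasures in High-Rate Product and Staircase Codes: A Lower Bound for Blind Test Patterns and a Single-Trial Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error-and-erasure decoders for product codes (PCs) and staircase codes (SCs) usually fill the erasures with a few random test patterns and then run a BCH decoder. Their gain falls short of the capacity gain of the ternary-output Gaussian channel. We study this gap in the high-rate limit, in which the component length $n$ grows and the correction radius $t$ is fixed. First, we bound from below the residual errors of every intrinsic decoder that tries $K$ such patterns in each of $o(\log n)$ iterations. The bound includes miscorrections and allows a genie to choose among the results. It shows that $K\ge n^{\Omega(t)}$ is necessary to tolerate any fixed fraction of the raw bit error rate (BER) at the ternary Shannon limit. Second, we construct explicit BCH subcodes that fill erasures at a price of $1+o(1)$ parity checks each. After one filling pass, the decoder uses binary messages and a single BCH decoding per component and iteration, and it leaves $o(1)$ errors per component. With these subcodes, PCs with $t=3$ tolerate $92\,\%$ of the raw BER at the ternary Shannon limit, and long SCs with large $t$ tolerate any fraction below one. All results are asymptotic.
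\end{abstract}

\section{Introduction}
Optical links with tight power budgets rely on product codes (PCs)~\cite{Elias} and staircase codes (SCs)~\cite{Smith}, whose decoders work on short syndromes and exchange few bits. At high rates, spatially-coupled codes of this kind approach the capacity of the binary symmetric channel under hard-decision decoding (HDD)~\cite{JPN}. Most of the remaining loss is therefore caused by the one-bit quantizer.

Rapp and Schmalen~\cite{RS} analyzed a receiver with a third quantizer level, which marks erasures. Their component decoder fills the erasures with a random pattern and with its complement, and applies a bounded distance decoder (BDD) to both words. They found gains of up to about $0.6$\,dB. They also observed that the gain stays below the capacity gain, that it shrinks for longer components, and that it grows if the BCH code is replaced by its even-weight subcode. Later work simplified the message passing~\cite{MRS1}, detected miscorrections with soft information~\cite{MRS2}, computed component error rates~\cite{MMJS}, and enlarged the list of random patterns~\cite{MS}. These papers do not bound the number of patterns that is needed, nor do they show whether a decoder of this complexity can reach the ternary capacity. Polar codes reach it~\cite{Arikan}, but with soft messages.

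In this paper, we address both questions for rates $R\to1$. We measure a scheme by the raw bit error rate (BER) $p$ that it tolerates, i.e., by the error probability of a hard decision on the channel output. With $\Lambda\coloneqq\log_2\frac1{1-R}$, the Shannon limits for two and three levels are asymptotically
\begin{equation}\label{eq:limits}
p_2\coloneqq\frac{1-R}{\Lambda}\qquad\text{and}\qquad p_3\coloneqq\frac{1-R}{2\sqrt{\Lambda}},
\end{equation}
so the capacity gain $p_3/p_2$ is unbounded. We show that intrinsic decoders with a fixed number of random patterns and iterations stay within a constant factor of $p_2$. With $o(\log n)$ iterations, a fixed fraction of $p_3$ takes $n^{\Omega(t)}$ patterns, where $n$ is the length and $t$ the correction radius of the BCH code. We then replace the even-weight check by a family of short periodic checks from which the erased values can be computed. One BDD trial per component and iteration then suffices, and SCs come arbitrarily close to $p_3$ as $t$ and the chain length grow. Both results hold for the deterministic codes, rather than for ensembles, and include miscorrections.

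Several ingredients are known. The rate-distortion view of multiple decoding attempts on a single code is due to Nguyen, Pfister and Narayanan~\cite{NPN}. For miscorrection-free decoding, the weight-pulling bound states that a component removes at most $t$ errors~\cite{JPN,ZTK,Haeger}. The main step of our lower bound extends this, on average over the components, to decoders that miscorrect. Periodic parity checks appear in Fire codes~\cite{Fire} and tensor product codes~\cite{Wolf}, and two such checks serve against miscorrections in~\cite{Smith}. An inner code that only reduces the noise for an outer SC is used in~\cite{BK}. Our inner checks remove the erasures but leave the errors unlocated, which is what makes them cheap.

\section{Background}
Logarithms are to base $2$ and $h$ is the binary entropy function. Unless stated otherwise, limits refer to $n\to\infty$ with $t\ge2$ and $L$ fixed, and $x\sim y$ means $x/y\to1$.

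\subsection{Product \& Staircase Codes}
\subsubsection{Component Codes}
Let $\nu\coloneqq\lceil\log(n+1)\rceil$, and let $\CB$ be the $t$ error-correcting narrow-sense BCH code of length $2^\nu-1$, shortened to length $n$. It is defined by $t\nu$ parity checks. A component code is a linear subcode of $\CB$ with $O(\nu)$ additional checks. The BDD always refers to $\CB$. It either fails or flips at most $t$ bits, and its action depends only on the syndrome.

\subsubsection{Code Structure}
A PC consists of $N=n^2$ bits in a square array, whose rows and columns are the $M=2n$ constraint nodes (CNs). Rows and columns may use different component codes.

An SC consists of blocks $B_1,\dots,B_L$ of size $\frac n2\times\frac n2$, and we set $B_0=B_{L+1}=0$. The rows of $[B_{i-1}^{\mathsf T}\;B_i]$ are the CNs of layer $i\in\{1,\dots,L+1\}$, where the known zeros are shortened. Hence, $N=Ln^2/4$ and $M=(L+1)n/2$.

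A \emph{block row} is a row of the PC array or of some $B_i$. We write $R$ for the design rate, so that $N(1-R)$ is the total number of checks and the true rate is at least $R$. We have
\begin{equation}\label{eq:rate}
t\nu M/N\le1-R=O(\nu/n),\qquad\Lambda\sim\nu .
\end{equation}

\subsubsection{Reliability}
A uniformly chosen codeword is transmitted, and $\Pb$ is the expected fraction of wrong code bits after decoding. A scheme is \emph{reliable} if it leaves $o(M)$ wrong bits on average. By \eqref{eq:rate}, this is equivalent to $\Pb=o(p_2)$.

\subsubsection{Ideal Decoding}\label{sec:ideal}
The ideal component decoder removes the errors of a CN if there are at most $t$, and does nothing otherwise. Let the bits be wrong independently with probability $c/n$, and let $\Psi(y)$ be the probability that a Poisson variable of mean $y$ is at least $t$. The density evolution (DE) recursions of the PC and the SC are
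\begin{equation}\label{eq:DE}
x\leftarrow\Psi(cx)\quad\text{and}\quad x_i\leftarrow\Psi\big(\tfrac c2(x_{i-1}+x_{i+1})\big),
\end{equation}
where $1\le i\le L+1$, $x_0=x_{L+2}=0$, and all other values start at $1$. We use the following result of \cite[Thm.~1 and Sec.~V]{Haeger}. If all CNs decode ideally and in parallel, the expected fraction of CNs that fail in round $k$ converges to a limit that is at most the largest entry of the $k$-th iterate of \eqref{eq:DE}.

Let $c^*$ be the supremum of all $c$ for which the iterates tend to zero. Then $\Db^*\coloneqq c^*N/(nM)$ is the miscorrection-free threshold for the number of errors divided by the number of CNs. For PCs, $c^*$ is the $(t+1)$-core threshold~\cite{PSW,JH}, which is approximately $3.35$, $5.15$ and $6.80$ for $t=2,3,4$.

\subsection{Error-and-Erasure Decoding}
\subsubsection{Channel}
As in~\cite{RS}, the symbols $\pm1$ are sent over a Gaussian channel, outputs in $[-T,T]$ are erased, and the other outputs are decided by their sign. With $z\coloneqq\sqrt{2E_{\textnormal s}/N_0}$, the raw BER $p$, the error probability $\delta$ and the erasure probability $\epsilon$ satisfy
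\[
p=\Q(z),\quad\delta=\Q(z+zT),\quad\delta+\epsilon=\Q(z-zT).
\]
A bit is \emph{noisy} if it is wrong or erased. We define
\[
\Db\coloneqq N\delta/M\qquad\text{and}\qquad\Eb\coloneqq N\epsilon/M .
\]
Let $u\coloneqq\exp(z^2T)$. If $p\to0$ and $u\le\log^2(1/p)$, then $zT\to0$. The estimate $\Q(x)\sim\exp(-x^2/2)/(x\sqrt{2\pi})$ then gives
\begin{equation}\label{eq:tails}
\delta\sim p/u\qquad\text{and}\qquad\delta+\epsilon\sim pu .
\end{equation}
The following consequence of Fano's inequality justifies \eqref{eq:limits}.

\begin{lemma}\label{lem:fano}
Consider any binary codes of rate at least $R\to1$, any decoders and any $T\ge0$.
\begin{enumerate}
\item If $\Pb=O(p_2)$, then $\delta+\epsilon=O(1-R)$ and
\[
p\le(1+o(1))\sqrt{\delta(\delta+\epsilon)}+o(p_2).
\]
\item If $\Pb=o(p_2)$, then $\epsilon+\Lambda\delta\le(1+o(1))(1-R)$ and $p\le(1+o(1))p_3$. For $T=0$, we have $p\le(1+o(1))p_2$.
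\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:fano}.\end{proof}

\subsubsection{Decoder}
A \emph{blind $(K,\ell)$ decoder} stores one ternary symbol per code bit, initialized by the channel output. It visits the CNs in a fixed order, each at most $\ell$ times. This covers alternating and sliding-window schedules.

For each visit and each set $\Es$ of positions of the visited CN, $K$ test patterns in $\{0,1\}^{\Es}$ are drawn in advance. Each pattern is uniformly distributed. The patterns of one CN may depend on each other, but they are independent of those of the other CNs, of the codeword and of the noise. At a visit, the decoder forms $K$ test words by inserting the patterns for the current erasure set. It then does one of the following:
\begin{enumerate}
\item it leaves the stored symbols unchanged;
\item it stores one of the test words;
\item it stores the BDD result of one of the test words.
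\end{enumerate}
The choice is arbitrary. It may depend on the additional checks, on the unquantized channel output and even on the transmitted codeword. Erasures that remain at the end are replaced by independent fair bits.

\begin{remark}
Under intrinsic message passing, the decoders EaED and EaED+ of~\cite{RS} are blind with $K=2$. The list decoder of \cite[Alg.~3]{MS} with $\mathcal J$ pattern pairs is blind with $K=2\mathcal J$, whichever miscorrection detection is used. Any structured list of patterns, such as a covering code, is included once a uniform mask is added to it.
\end{remark}

\section{Limits of Blind Decoding}
With $h^{-1}$ taking values in $[0,\frac12]$, define
\[
W(E,\kappa)\coloneqq\begin{cases}E\,h^{-1}(1-\kappa/E)&\text{if }E>\kappa\\0&\text{otherwise.}\end{cases}
\]
This is the distortion-rate function of $E$ fair bits that are described with $\kappa$ bits.

\begin{theorem}\label{thm:lower}
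Consider a PC or SC with $\Db+\Eb=O(\nu)$ and a blind $(K,\ell)$ decoder with $\ell=o(\nu)$ and any $K=K(n)\ge1$. Let $\kappa\coloneqq\log(1+K\ell)$. For every fixed $\eta>0$, the output contains, with probability tending to one, at least
\[
\big(\Db+W(\Eb,\kappa)-t-\eta\big)M
\]
wrong bits.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

A CN may flip up to $t\ell$ bits in total, and a miscorrection may hit actual errors. The proof shows that the flips nevertheless remove at most $(t+o(1))M$ errors, because all of them are determined by $(t+o(1))\nu M$ bits. The next theorem shows that the function $W$ cannot be improved for this class of decoders when $t$ and $L$ are large.

\begin{theorem}\label{thm:tight}
Fix $L$ and $\alpha,\beta,\gamma>0$ with $\alpha+W(\beta,\gamma)<1$. Consider SCs with $\delta=2\alpha t/n$ and $\epsilon=2\beta t/n$. There is a genie-aided blind $(\lceil2^{\gamma t}\rceil,1)$ decoder with
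\[
\lim_{t\to\infty}\limsup_{n\to\infty}\frac{N\Pb}{tM}=0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:tight}.\end{proof}

If instead $\alpha+W(\beta,\gamma)>1$ and $L$ is large enough, Theorem~\ref{thm:lower} keeps this ratio away from zero for all blind decoders with these parameters.

\section{Single-Trial Decoding}\label{sec:single}
Locating an error takes about $\nu$ parity bits. To keep an error from disturbing periodic checks, however, it is enough to know its position modulo the period. We use a period of about $\nu^2$, so that this costs only $O(\log\nu)$ bits and all possibilities can be tried.

\subsection{Component Codes}
Assume $\Eb=\Theta(\nu)$ and let
\[
\mu\coloneqq\lceil2\log\nu\rceil,\quad q\coloneqq2^\mu-1,\quad m\coloneqq\mu^2,\quad b\coloneqq\lceil\sqrt\nu\,\rceil .
\]
For a primitive element $\omega$ of $\mathbb F_{2^\mu}$, define
\[
\vec g_j\coloneqq\big(\omega^j,\omega^{3j},\dots,\omega^{(2\mu-1)j}\big)\in\mathbb F_{2^\mu}^{\,\mu}\cong\mathbb F_2^m .
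\]
These vectors have period $q$ in $j$. They are the parity-check columns of a BCH code $\mathcal C_0$ of length $q$ and design distance $2\mu+1$.

Let $s$ be the largest multiple of $q$ with $s\epsilon\le m-\mu^{7/4}$. We cut each block row into \emph{segments} of $s$ consecutive bits, of which the last may be shorter, and add two kinds of checks to $\CB$:
\begin{itemize}
\item \emph{Filling checks:} Each segment $(x_0,x_1,\dots)$ satisfies $\sum_jx_j\vec g_j=\vec0$.
\item \emph{Guard checks:} In each CN, the bits in each residue class modulo $b$ have even parity.
\end{itemize}
The filling checks belong to the row code of a PC, and to the second half of the component code of an SC. The guard checks with $b=1$ would give the even-weight subcode.

\subsection{Decoder}
The \emph{single-trial decoder} has two steps.
\begin{enumerate}
\item For each received segment $\vec y$ with erasure set $\Es$, $|\Es|\le m$, search for $\vec v\in\{0,1\}^{\Es}$ and $\vec g$ with
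\begin{equation}\label{eq:fill}
\sum_{j\in\Es}v_j\vec g_j=\vec g+\sum_{j\notin\Es}y_j\vec g_j .
\end{equation}
Here, $\vec g$ is either $\vec0$ or some $\vec g_i$ such that $i$ is not congruent modulo $q$ to an erased position. Fill the erasures with any such $\vec v$. If there is none, or if $|\Es|>m$, fill them with zeros.
\item Run $\ell$ iterations of HDD. An iteration decodes the rows and then the columns of a PC, or the odd and then the even layers of an SC. Each CN runs the BDD once and accepts the result if it satisfies the guard checks.
\end{enumerate}

Step~1 begins with one pass over the bits, which lists the erasures and sums each segment by residue class with one XOR per bit. A Gaussian elimination and the test of at most $q+1$ values of $\vec g$ then take $O(qm^2)$ bit operations per segment. A block row has $O(\nu/m)$ segments, so this is $O(\log^4n)$ per CN.

\begin{theorem}\label{thm:single}
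Consider a PC or SC with these component codes, and let $\limsup\Db<\Db^*$ and $\Eb=\Theta(\nu)$. The total number of parity checks is
\[
N(1-R)\sim(t\nu+\Eb)M .
\]
If $\ell\to\infty$ and $\ell=o(\log\nu)$, the single-trial decoder leaves $o(M)$ wrong bits on average, uniformly over the transmitted codeword.
\end{theorem}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

Thus, an erasure costs $1+o(1)$ parity checks, and the errors are corrected up to the miscorrection-free threshold.

\begin{remark}
A vanishing block error probability can be obtained by intersecting the code with an outer BCH code of length $N$. By Markov's inequality, it suffices that this code corrects $o(M)$ errors, which increases $1-R$ by a factor $1+o(1)$. Its decoding is not included in the above operation count.
\end{remark}

\section{Results}
\subsection{Tolerable Raw BER}
We now translate Theorems~\ref{thm:lower} and~\ref{thm:single} to the Gaussian channel.

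\begin{theorem}\label{thm:main}
Fix $t\ge2$ and consider PCs, or SCs with $L$ blocks.
\begin{enumerate}
\item Let a blind $(K,\ell)$ decoder with $\ell=o(\nu)$ leave at most $(\rho t+o(1))M$ wrong bits on average, where $\rho\ge0$ is fixed. Let $\gamma\coloneqq\frac1t\log(1+K\ell)$. Then, for every choice of $T$,
\[
p\le(1+\rho+o(1))\sqrt{1+\gamma+1.2\,\gamma^{2/3}}\;p_2 .
\]
In particular, reliable decoding at $p\ge\theta p_3$ with fixed $\theta>0$ requires $K\ge n^{\theta^2t/4-o(1)}$.
\item For every $0<\theta<\sqrt{\Db^*/t}$, there are codes as in Sec.~\ref{sec:single} and thresholds $T$ for which the single-trial decoder is reliable at $p\sim\theta p_3$. On the same codes and channels, a reliable blind decoder with $\ell=o(\nu)$ requires $K\ge n^{t-o(1)}$.
\item For every $\theta<1$, SCs satisfy $\theta<\sqrt{\Db^*/t}$ if $t$ and $L$ are large enough.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

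For PCs with $t=2,3,4$, the value of $\sqrt{\Db^*/t}$ is approximately $0.915$, $0.926$ and $0.922$. By Lemma~\ref{lem:fano}, no code is reliable at any fixed $\theta>1$.

\subsection{Comparison with the Capacity Gain}
For fixed $K$ and $\ell$, blind decoding exceeds $p_2$ by at most a constant factor, whereas $p_3/p_2=\sqrt\Lambda/2$. For small residual error rates, this factor even approaches one as $t$ grows. Moreover, Theorem~\ref{thm:lower} then keeps $\Eb$ bounded, so that $u=O(1)$ whenever $p$ is of order $p_2$. The single-trial scheme uses $u=\Theta(\sqrt\nu)$. This is consistent with the observation in~\cite{RS} that the best quantizer for the EaED differs from the one that maximizes the capacity.

Ideal HDD with plain BCH components has its threshold at $p\sim(\Db^*/t)p_2$. At the same rate and with the same $t$, the single-trial scheme improves on this by a factor arbitrarily close to $\sqrt{t/\Db^*}\cdot p_3/p_2$. For PCs with $t=3$, this is about $1.08$ times the capacity gain. Hence, the capacity gain does not limit the gain over HDD once the component code may be changed.

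\begin{remark}
Theorem~\ref{thm:lower} does not cover extrinsic message passing. For the codes and decoders of~\cite{RS}, a simpler argument applies, because a CN with at least $2t+2$ erasures returns its input. Repeatedly delete a CN that has at most $2t+1$ remaining channel erasures, together with these erasures. By induction over the iterations, all messages of the erasures that survive this process stay erased. Reliability therefore requires $\Eb\le2t+1+o(1)$. Lemma~\ref{lem:fano} gives $\Db\le t+o(1)$ and then $p\le(2+o(1))p_2$, for any number of iterations.
\end{remark}

\section{Conclusions \& Outlook}
In the high-rate limit, blind decoding with $o(\log n)$ iterations needs $n^{\Omega(t)}$ test patterns to reach a fixed fraction of the ternary Shannon limit. If the erased values are computed from short periodic checks, a single BDD trial per component and iteration is enough for long SCs with large $t$ to approach that limit. The third symbol is then needed only in the first pass.

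Our error terms decay slowly, and we make no claim for the lengths $n\le511$ studied in~\cite{RS}. Whether a few periodic checks pay off at such lengths remains open. It also remains open whether the lower bound extends to decoders that create new erasures or that derive their patterns from soft information.

\appendices

\section{Proof of Lemma~\ref{lem:fano}}\label{app:fano}
\begin{proof}
The capacity $C$ satisfies $1-C=\epsilon+(1-\epsilon)h\big(\frac{\delta}{1-\epsilon}\big)$, and Fano's inequality gives $R\le C+h(\Pb)$. Hence,
\begin{equation}\label{eq:fano}
\epsilon+\delta\log\frac{1-\epsilon}{\delta}\le1-R+h(\Pb).
\end{equation}
The logarithm is at least $1$, because an unerased bit is correct with probability at least $\frac12$.

In case 1, $h(\Pb)=O(1-R)$. Thus, $p\le\delta+\epsilon=O(1-R)$ and $\log(1/p)\ge\Lambda-O(1)$. If $u\le\log^2(1/p)$, then \eqref{eq:tails} gives $p\sim\sqrt{\delta(\delta+\epsilon)}$. Otherwise, since $\delta+\epsilon$ increases with $T$, we have $\delta+\epsilon\ge(1-o(1))\,p\log^2(1/p)$. It follows that $p=O((1-R)/\Lambda^2)=o(p_2)$.

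In case 2, $h(\Pb)=o(1-R)$, and the logarithm in \eqref{eq:fano} is at least $\Lambda-O(1)$. This gives the first claim and the claim for $T=0$. Finally,
\[
4\Lambda\delta(\delta+\epsilon)\le(\Lambda\delta+\delta+\epsilon)^2\le(1+o(1))(1-R)^2,
\]
and case 1 yields $p\le(1+o(1))p_3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Fix $\eta\in(0,1)$. We prove the bound with $4\eta$ in place of $\eta$. Let $\vec x$ be the transmitted codeword, and let $D$ and $E$ be the total numbers of channel errors and erasures. Their variances are $O(n\nu)$. Hence, with probability tending to one,
\begin{equation}\label{eq:typical}
|D-\Db M|\le n^{2/3}\quad\text{and}\quad|E-\Eb M|\le n^{2/3}.
\end{equation}
Recall that $M=\Theta(n)$.

\emph{Step 1: Wrong fillings.}
A \emph{history} $\pi$ specifies for each CN the first visit at which it takes option 2 or 3, together with the index of the test word, or states that there is no such visit. There are at most $(1+K\ell)^M=2^{\kappa M}$ histories.

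No option creates erasures. Therefore, $\pi$ and the channel erasures determine the erasure set of each CN at the specified visit. They also determine for each erased bit whether it is filled by a test pattern, and by which one, or by a final fair bit. Let $\vec x+\vec e_\pi$ be the channel output with these values inserted. This word is defined for every $\pi$, whether or not the decoder follows $\pi$. The vector $\vec e_\pi$ is supported on the bits that are noisy at the channel output, and we write its weight as $D+X_\pi$.

Fix $\pi$, the codeword and the noise. Each CN contributes at most one pattern, and these patterns are uniform and independent. Hence, $X_\pi$ is binomial with parameters $E$ and $\frac12$.

Let $W=W(\Eb,\kappa)$. We claim that, with probability tending to one,
\begin{equation}\label{eq:allpi}
X_\pi\ge(W-2\eta)M\quad\text{for all }\pi .
\end{equation}
We may assume $W>2\eta$. Then $\Eb>\kappa\ge1$, and $d\coloneqq W/\Eb$ satisfies $1-h(d)=\kappa/\Eb$. Let $d'\coloneqq d-\eta/\Eb>0$. On $[0,\frac12]$, the function $1-h$ is decreasing and its second derivative exceeds $2$, so
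\[
1-h(d')\ge\kappa/\Eb+(\eta/\Eb)^2 .
\]
Under \eqref{eq:typical} and for large $n$, we have $(W-2\eta)M\le d'E$. The Chernoff bound gives
\[
\Prob(X_\pi\le d'E)\le2^{-E(1-h(d'))}\le2^{-\kappa M-\eta^2M/\Eb+2n^{2/3}} .
\]
Since $M/\Eb=\Omega(n/\nu)$, a union bound over $\pi$ proves \eqref{eq:allpi}.

\emph{Step 2: Few flip patterns are possible.}
Now let $\pi$ be the history that the decoder follows. Let $\vec f$ be the sum modulo $2$ of all BDD flips at the visits with option 3. The output is $\vec x+\vec e_\pi+\vec f$.

Consider a visit with option 3, and let $\vec f'$ be the sum of the earlier flips. Those flips affected only bits that were unerased or had already been filled. Hence, the chosen test word is the restriction of $\vec x+\vec e_\pi+\vec f'$ to the CN. Its syndrome with respect to $\CB$ is the sum of the syndromes of $\vec e_\pi$ and $\vec f'$ on this CN, and it determines the new flips.

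By induction, $\vec f$ is a function of the $t\nu M$ syndrome bits of $\vec e_\pi$ and of the set of visits with option 3. Thus, $\vec f$ lies in a set $\mathcal F$ that depends only on the code and the schedule. We have $|\mathcal F|\le2^{(t\nu+\ell)M}$, and every vector in $\mathcal F$ has weight at most $t\ell M$.

\emph{Step 3: Every flip pattern meets few noisy bits.}
A fixed vector of weight at most $t\ell M$ covers $(t+\eta)M$ or more noisy channel outputs with probability at most $2^{t\ell M}(\delta+\epsilon)^{(t+\eta)M}$. Since $\delta+\epsilon=O(\nu/n)$, the probability that this happens for some vector in $\mathcal F$ is at most
\[
2^{M\left(t\nu+(t+1)\ell-(t+\eta)(1-o(1))\nu\right)} .
\]
This tends to zero because $\ell=o(\nu)$.

Outside the three exceptional events, $\vec e_\pi$ has weight at least $(\Db+W-3\eta)M$, and $\vec f$ cancels fewer than $(t+\eta)M$ of its ones.
\end{proof}

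\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
\begin{proof}
Here, $o(\cdot)$ refers to $n\to\infty$ followed by $t\to\infty$. Choose $d\in(0,\frac12)$ and $\eta>0$ with $\beta(1-h(d))<\gamma$ and $\alpha+\beta d<1-\eta$. Each CN draws $K=\lceil2^{\gamma t}\rceil$ independent uniform words of length $n$ and uses their restrictions as patterns. The layers are visited in increasing order. The genie stores the transmitted component word if it is among the BDD results, and changes nothing otherwise.

Call a block row of $B_i$ \emph{good} if some pattern of its CN in layer $i$ leaves at most $(1-\eta)t$ wrong bits in this block row. With probability $1-o(1)$, the block row has $(\alpha+o(1))t$ errors and $E=(\beta+o(1))t$ erasures. One pattern fills exactly $\lfloor dE\rfloor$ erasures wrongly with probability $2^{-\beta(1-h(d))t+o(t)}$. The product of this probability and $K$ tends to infinity, so the block row is good with probability $1-o(1)$.

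A CN with a good block row is corrected unless its first half still contains more than $\eta t$ noisy bits. The latter event is independent of the noise in the block row. Let $y_i\,tn/2$ be the expected number of noisy bits in $B_i$ after layer $i$ has been visited, with $y_0=0$. We apply the Cauchy--Schwarz inequality to the block rows that are not good, and Markov's inequality to the first halves. This gives
\[
y_i\le o(1)+(\alpha+\beta)\,y_{i-1}/\eta .
\]
Since $L$ is fixed, all $y_i$ are $o(1)$. Later visits create no noisy bits, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
\subsection{Number of Checks}
We have $\epsilon=\Theta(\nu/n)$ and $q=\Theta(\nu^2)$. Hence, $q\epsilon\to0$, $s\epsilon\sim m$ and $n/s=\Theta(\nu/m)\to\infty$. The number of segments is therefore asymptotic to $N/s\sim\Eb M/m$, and each has $m$ checks. The BCH and guard checks contribute $(t\nu+b)M\sim t\nu M$.

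\subsection{Filling}
Consider a segment with $U$ noisy bits, and let $\mathcal U$ be the set of their residues modulo $q$. We define four events:
\begin{itemize}
\item $F_1$: the segment has at least two errors;
\item $F_2$: $U>m-2\mu$;
\item $F_3$: two noisy bits have the same residue;
\item $F_4$: some nonzero codeword of $\mathcal C_0$ has at most one of its ones outside $\mathcal U$.
\end{itemize}

If none of them occurs, the segment is filled correctly. Indeed, the transmitted values solve \eqref{eq:fill}, where $\vec g$ is the column of the error, or $\vec0$ if there is no error. Suppose that there is another solution with a different $\vec v$. Adding the two equations gives a codeword of $\mathcal C_0$. It is nonzero, because the erased residues are distinct and neither choice of $\vec g$ uses one of them. Only the column $\vec g$ of the second solution can lie outside $\mathcal U$, so $F_4$ would occur.

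All four events are preserved when noisy bits are added. It is therefore enough to bound them for segments of full length $s$. Since $s\delta=O(m/\nu)$,
\[
\Prob(F_1)+\Prob(F_3)\le(s\delta)^2+\frac{s^2(\delta+\epsilon)^2}{q}=O\!\left(\frac{m^2}{\nu^2}\right).
\]
The binomial variable $U$ has mean at most $m-\mu^{7/4}+o(1)$. The Chernoff bound gives $\Prob(F_2)\le\exp(-\Omega(\mu^{3/2}))$, which is smaller than every power of $1/\nu$.

For $F_4$, we use the Carlitz--Uchiyama bound~\cite{CU}: every polynomial $f$ of odd degree over $\mathbb F_{2^\mu}$ satisfies
\[
\Big|\sum_{x\in\mathbb F_{2^\mu}}(-1)^{\Tr f(x)}\Big|\le(\deg f-1)\,2^{\mu/2}.
\]
For large $n$ and every nontrivial character $\chi$ of $\mathbb F_2^m$, it follows that $S_\chi\coloneqq\sum_{j=0}^{q-1}\chi(\vec g_j)$ satisfies $|S_\chi|\le2\mu\sqrt q$. The number of ordered $w$-tuples of residues whose columns sum to zero is $2^{-m}\sum_\chi S_\chi^w$. Hence, the number $A_w$ of codewords of weight $w$ in $\mathcal C_0$ satisfies
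\[
A_w\le\frac{q^w}{w!}\left(2^{-m}+(2\mu/\sqrt q)^w\right).
\]
Moreover, $A_w=0$ for $1\le w\le2\mu$.

Condition on $U=k\le m-2\mu$ and on the complement of $F_3$. Since $q$ divides $s$, the set $\mathcal U$ is a uniform $k$-subset of the residues. As $k^2\le q$ for large $n$, it contains a given set of $w-1$ residues with probability
\[
\binom{k}{w-1}\Big/\binom{q}{w-1}\le\frac{2\,(w-1)!}{q^{w-1}}\binom{k}{w-1}.
\]
The support of a codeword of weight $w$ has $w$ such subsets. The conditional probability of $F_4$ is thus at most
\begin{multline*}
2q\sum_{w>2\mu}\binom{k}{w-1}\left(2^{-m}+(2\mu/\sqrt q)^w\right)\\
\le2q\,2^{-2\mu}+2q\sum_{w>2\mu}\left(2\mu^3/\sqrt q\right)^w=O(1/q).
\end{multline*}

Altogether, the expected number of wrongly filled bits in a segment is at most
\[
m\cdot O(m^2/\nu^2)+\sqrt{\Ex[U^2]\,\Prob(F_2)}=O(m^3/\nu^2).
\]
There are $O(M\nu/m)$ segments. The total number $\Delta_0$ of wrongly filled bits therefore satisfies
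\begin{equation}\label{eq:delta0}
\Ex[\Delta_0]=O(Mm^2/\nu)=O(M/\sqrt\nu).
\end{equation}

\subsection{Iterative Decoding}
We compare step 2 with an ideal run. That run has the same schedule and the same channel errors, but it starts with all erasures filled correctly and uses ideal component decoders. Its errors are always a subset of the channel errors.

Call a CN \emph{bad} if two of its channel errors are congruent modulo $b$. The number $Z$ of bad CNs satisfies
\begin{equation}\label{eq:bad}
\Ex[Z]\le Mn^2\delta^2/b=O(M/\sqrt\nu).
\end{equation}
Suppose that a CN is not bad and has the same input in both runs, with $w$ errors. Then exactly $w$ guard checks are violated. If $w\le t$, the BDD result is correct and is accepted. If $w>t$, then $t$ flips cannot satisfy all guard checks, and nothing changes. Hence, this CN acts identically in both runs.

Let $\Delta_k$ be the number of bits in which the runs differ after $k$ half-iterations. The CNs of one half-iteration are disjoint, so at most $\Delta_k+Z$ of them act differently. Each flips at most $t$ bits in either run. Therefore,
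\[
\Delta_{k+1}+Z\le(2t+1)(\Delta_k+Z).
\]
With \eqref{eq:delta0}, \eqref{eq:bad} and $\ell=o(\log\nu)$, we obtain
\[
\Ex[\Delta_{2\ell}]\le(2t+1)^{2\ell}\,O(M/\sqrt\nu)=o(M).
\]

It remains to bound the errors of the ideal run. Choose $c<c^*$ with $n\delta\le c$ for large $n$. Ideal decoding is monotone in the set of errors. Hence, we may assume $\delta=c/n$, and $\ell\ge k$ iterations leave no more errors than $k$ parallel rounds. Every error that survives round $k$ lies in a CN that fails in this round. The number of channel errors of a CN has second moment at most $c+c^2$. Let $\xi_k$ be the largest entry of the $k$-th iterate of \eqref{eq:DE}. By Sec.~\ref{sec:ideal} and the Cauchy--Schwarz inequality, the expected number of remaining errors is at most
\[
\Big(\sqrt{(c+c^2)\,\xi_k}+o(1)\Big)M
\]
for every fixed $k$. Since $\xi_k\to0$, it is $o(M)$. None of the bounds depends on the transmitted codeword.\hfill$\square$

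\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Part 1.} We have $\Pb=O(p_2)$, so Lemma~\ref{lem:fano} and \eqref{eq:rate} give $\Db+\Eb=O(\nu)$. Let $W=W(\Eb,\kappa)$ with $\kappa=\gamma t$. Theorem~\ref{thm:lower} implies $\Db+W\le\tau$ for some $\tau=(1+\rho+o(1))t$, and we may take $\tau\ge t$.

Write $W=\Eb d$ with $d\in[0,\frac12]$, so that $\Eb(1-h(d))\le\kappa$. The standard bound $h(d)\le2\sqrt{d(1-d)}$ gives $1-h(d)\ge(\sqrt{1-d}-\sqrt d)^2$. Hence, $\Eb-W\le(\sqrt W+\sqrt\kappa)^2$. With $x\coloneqq W/\tau\in[0,1]$ and $\kappa/\tau\le\gamma$, we obtain
\begin{align*}
\Db(\Db+\Eb)/\tau^2&\le(1-x)\big(1+(\sqrt x+\sqrt\gamma)^2\big)\\
&\le1+\gamma+2\sqrt{x\gamma}-x^2\\
&\le1+\gamma+3(\gamma/4)^{2/3},
\end{align*}
where the last step maximizes over $x\ge0$. Note that $3\cdot4^{-2/3}<1.2$. Since $tM/N\le(1+o(1))p_2$ by \eqref{eq:rate}, Lemma~\ref{lem:fano} yields the bound on $p$.

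If $\rho=0$ and $p\ge\theta p_3=\theta\sqrt\Lambda\,p_2/2$, this bound forces $\gamma\ge(1-o(1))\theta^2\nu/4$. The claim on $K$ follows because $\log\ell=o(\nu)$.

\emph{Part 2.} Choose the signal-to-noise ratio and $T$ such that
\[
p=\theta t\sqrt\nu\,M/N\qquad\text{and}\qquad u=\sqrt\nu/\theta .
\]
By \eqref{eq:tails}, $\Db\to\theta^2t<\Db^*$ and $\Eb\sim t\nu$. Theorem~\ref{thm:single} gives reliable decoding with $1-R\sim2t\nu M/N$. Therefore, $p_3\sim t\sqrt\nu\,M/N$ and $p\sim\theta p_3$.

For a reliable blind decoder, Theorem~\ref{thm:lower} gives $W(\Eb,\kappa)\le t+o(1)$. Since $\Eb\to\infty$, this implies $\kappa\ge(1-o(1))\Eb$, and hence $K\ge n^{t-o(1)}$.

\emph{Part 3.} Fix $\eta\in(0,\frac1{36})$ and let $c=2(1-\eta)t$. By Chebyshev's inequality, $\Psi((1-\eta^2)t)\le\eta$ for large $t$. The iterates of the SC recursion \eqref{eq:DE} decrease to a fixed point $(x_i)$. If $x_{i-1}\le\eta$, then
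\[
x_i\le\Psi\big((1-\eta)t(\eta+1)\big)\le\eta .
\]
Since $x_0=0$, we get $\xi\coloneqq\max_ix_i\le\eta$. Furthermore,
\[
\xi\le\Psi(2t\xi)\le\frac{(2t\xi)^t}{t!}\le(6\xi)^t\le36\,\xi^2,
\]
which forces $\xi=0$. Thus, $\Db^*/t\ge(1-\eta)L/(L+1)$, and this exceeds $\theta^2$ for small $\eta$ and large $L$.
\end{proof}

\end{document}
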